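\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,enumitem,natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EX}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cS}{\mathcal{S}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\begin{document}

\title{Second-order identification of treatment effects in duration models with arbitrarily dependent censoring}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent Suppose that a binary and possibly endogenous treatment affects both a duration $T$ and its censoring time $C$, and that nothing is known about the dependence between the two. Both follow nonparametric nonseparable models, and a categorical instrument with monotone compliance is available. We characterize the identified set for the treatment effect by three explicit families of inequalities, and we determine its size. Let $\delta$ measure the distance between the treated and untreated distributions of the data, after any time change common to $T$ and $C$. If two groups of compliers differ in their odds of being censored at time $t$, a system of two linear equations determines the effect at $t$ up to an error of order $\delta^2$. This requires no copula family, no continuous covariate and no smoothness of the latent distribution. In smooth designs we obtain the exact leading constant of the sharp bounds. It is positive, so point identification is impossible, and the width is of order $\delta$ if the odds do not differ. We give a confidence band that is valid in finite samples and has the optimal length $\delta^2+n^{-1/2}$. When $\delta=o(n^{-1/4})$, a closed-form estimator is $\sqrt n$-consistent and asymptotically normal, whatever the copula.
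\end{abstract}

\section{Introduction}

A researcher who wants to learn the effect of a treatment $Z$ on a duration $T$ faces two kinds of selection. Subjects may choose their treatment, and they may leave the study at a time $C$ that is related to $T$. \citet{CFV} address the first problem in a nonparametric model with categorical treatments, instruments and covariates. Their tests indicate whether Kaplan--Meier curves can be compared directly or whether an instrumental variable method is needed. In both cases censoring is assumed to be conditionally independent, and they list dependent censoring as an open direction. The follow-up time and the censoring indicator cannot confirm independence \citep{Tsiatis}, and the worst-case bounds of \citet{Peterson} are wide whenever censoring is substantial. We ask how much categorical data of this kind reveal about the treatment effect when the dependence between $T$ and $C$ is left unrestricted.

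We use the nonseparable model for both times,
\begin{equation}\label{model}
T=\varphi(Z,U),\qquad C=\psi(Z,U'),
\end{equation}
where $Z$ is binary, and $\varphi(z,\cdot)$ and $\psi(z,\cdot)$ are increasing bijections from $(0,1)$ to $(0,\infty)$. The joint distribution of $(U,U')$ is arbitrary, and it may depend on $Z$ and on a categorical covariate $X$. We observe $Y=\min\{T,C\}$, the censoring indicator $\Delta$, $X$, $Z$ and a categorical instrument $W$. The object of interest is the map $\alpha=\varphi(1,\cdot)\circ\varphi(0,\cdot)^{-1}$. A subject whose untreated duration is $t$ has treatment effect $\alpha(t)-t$. The corresponding map $\beta$ for the censoring time is also unknown.

Our main result is that this model is identified to second order. Let $\delta$ be the distance between the treated and untreated distributions of $(Y,\Delta)$ among compliers. Peterson's bounds do not shrink as $\delta\to0$. With one group of compliers, the sharp bounds on $\alpha(t)$ have width of order $\delta$. With two groups whose odds of being censored at $t$ differ, the width is of order $\delta^2$. Two groups are supplied by an instrument with three values. They are also supplied by a binary instrument, or an ordinary randomized trial, together with a binary covariate that is prognostic but does not modify the effects. Standard $\sqrt n$-inference is then possible as long as $\delta=o(n^{-1/4})$. The treatment effect itself may be large, because only the discrepancy between the effects on $T$ and on $C$ matters.

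Earlier work has followed three approaches. The first restricts the copula. It is taken to be known by \citet{ZK} and \citet{RW}, and parametric by \citet{CVK} and \citet{HLW}. \citet{CBV} combine Gaussian errors with an endogenous treatment. \citet{Tedesco} allows an unknown Archimedean copula, given a covariate that affects $C$ but not $T$. The second approach leaves the copula free and uses continuous covariates, together with a functional form or an exclusion restriction \citep{HH,AvdB,LL,SLW}. The third derives bounds \citep{Blanco,Sakaguchi,WBV}.

The closest papers belong to the third approach. \citet{BS} introduced $\alpha$ and $\beta$ for two exogenous samples with a common copula, and bounded them given a known ordering of the two maps. \citet{LW} studied the sign of the effect without such an ordering. \citet{HLM} computed bounds in the accelerated failure time model by linear programming. Our Theorem~\ref{thone} is a version of the bounds of Bond and Shaw that needs no ordering, and it serves as the first-order benchmark. To our knowledge, the description of the nonparametric identified set, its quadratic width and the consequences for inference are new.

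Several ingredients have precedents. Comparing the two arms on a common time scale is the idea behind the artificial censoring of \citet{LRW}, who observe the dependent censoring time even after an event. Our linear system is a finite-difference counterpart of derivative identities for continuous regressors \citep{HM,LL}. Identification by iterating a map appears in \citet{Torgovitsky}, \citet{DF} and \citet{Tedesco}. These authors propagate an equality along an orbit. We have only inequalities, and we obtain a contraction by alternating between two groups.

Section~\ref{secset} describes the identified set, and Section~\ref{secwidth} determines its width. Estimation and inference are treated in Section~\ref{secinf}. Section~\ref{secex} works through an example and Section~\ref{secconc} discusses limitations. Except for one short argument, the proofs are in the Appendix.

\section{The identified set}\label{secset}

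Let $T_z,C_z\in(0,\infty)$ be the potential times under treatment $z\in\{0,1\}$, and let $Y_z=\min\{T_z,C_z\}$. We set $\Delta_z=1$ if $T_z<C_z$ and $\Delta_z=0$ if $T_z>C_z$. A tie may be recorded either way. Any stricter convention can only shrink the identified set, so our outer bounds remain valid under it. The variables $X$ and $W$ take values in $\{1,\dots,d_x\}$ and $\{1,\dots,d_w\}$, and every cell has positive probability. With $Z_w$ the treatment taken when $W=w$, we observe $Z=Z_W$ and $(Y,\Delta)=(Y_Z,\Delta_Z)$. A \emph{structure} is a joint distribution of these variables with the following two properties.
\begin{enumerate}[label=(A\arabic*),series=ass]
\item\label{A1} $T_1=\alpha(T_0)$ and $C_1=\beta(C_0)$ for increasing homeomorphisms $\alpha,\beta$ of $[0,\infty)$.
\item\label{A2} $W$ is independent of $(T_0,C_0,\Delta_0,\Delta_1,Z_1,\dots,Z_{d_w})$ given $X$, and $Z_1\le\dots\le Z_{d_w}$.
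\end{enumerate}
Assumption \ref{A1} is what we use of model \eqref{model}. Covariates that may change $\alpha$ or $\beta$ are held fixed and suppressed. The variable $X$ collects the remaining ones and may be absent. Assumption \ref{A2} is the instrument condition of \citet{IA}. It covers randomized trials, where $Z=W-1$.

For $w\ge2$, the \emph{group} $g=(x,w)$ consists of the subjects with $X=x$ and $Z_{w-1}<Z_w$. Groups of probability zero are discarded. Define
$$
A_z^g(s)=\PP(Y_z\le s,\ \Delta_z=1,\ Z_{w-1}<Z_w\mid X=x).
$$
Define $B_z^g$ in the same way with $\Delta_z=0$, and let $H_z^g=A_z^g+B_z^g$. As in \citet{IR}, these functions are identified. Indeed,
\begin{equation}\label{ident}
\begin{split}
A_z^g(s)=(2z-1)\big\{&\PP(Y\le s,\Delta=1,Z=z\mid X=x,W=w)\\
&-\PP(Y\le s,\Delta=1,Z=z\mid X=x,W=w-1)\big\},
\end{split}
\end{equation}
and similarly for $B_z^g$. Throughout, the data come from a structure that also satisfies:
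\begin{enumerate}[label=(A\arabic*),resume=ass]
\item\label{A3} The functions $A_z^g$ and $B_z^g$ are continuous.
\end{enumerate}
The \emph{identified set} consists of the pairs $(\alpha,\beta)$ of all structures that generate the observed distribution.

For a candidate pair, let
$$
\gamma=\beta^{-1}\circ\alpha,\qquad R^g=A_0^g-A_1^g\circ\alpha,\qquad Q^g=B_1^g\circ\beta-B_0^g .
$$
For $\kappa\ge0$, let $\cS(\kappa)$ be the set of pairs of increasing homeomorphisms such that, for every group $g$ and all $0\le s<s'$,
\begin{gather}
A_1^g(\alpha(s))+B_1^g(\beta(s))\le H_0^g(s)+\kappa,\tag{I}\label{I}\\
A_0^g(\alpha^{-1}(s))+B_0^g(\beta^{-1}(s))\le H_1^g(s)+\kappa,\tag{II}\label{II}\\
R^g(s')-R^g(s)\text{ and }Q^g(s')-Q^g(s)\text{ are }
\begin{cases}\ge-\kappa&\text{if }\alpha>\beta\text{ on }(s,s'),\\ \le\kappa&\text{if }\alpha<\beta\text{ on }(s,s').\end{cases}\tag{III}\label{III}
\end{gather}
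The tolerance $\kappa$ will absorb sampling error. For $\kappa=0$, conditions \eqref{I} and \eqref{II} can be written as
\begin{equation}\label{sandwich}
Q^g\le R^g\le Q^g\circ\gamma .
\end{equation}

\begin{proposition}\label{propnec}
The identified set is contained in $\cS(0)$.
\end{proposition}
\begin{proof}
Take a structure that generates the data and fix a group. Let $\EX_g$ denote expectation given $X=x$, restricted to the event $Z_{w-1}<Z_w$. With $\sigma=\Delta_0-\Delta_1$, we have
\begin{equation}\label{RQ}
R^g(s)=\EX_g[\sigma\one(T_0\le s)],\qquad Q^g(s)=\EX_g[\sigma\one(C_0\le s)].
\end{equation}
If $\sigma=1$, then $T_0\le C_0\le\gamma(T_0)$. If $\sigma=-1$, then $\gamma(T_0)\le C_0\le T_0$. Hence
$$
\sigma\one(C_0\le s)\le\sigma\one(T_0\le s)\le\sigma\one(C_0\le\gamma(s)),
$$
which gives \eqref{sandwich}. If $\sigma=-1$, we also have $\gamma(T_0)\le T_0$ and $\gamma(C_0)\le C_0$, so neither time lies in $\{\alpha>\beta\}$. By \eqref{RQ}, $R^g$ and $Q^g$ are nondecreasing on every interval in this set, and by continuity on its closure. The set $\{\alpha<\beta\}$ is treated in the same way.
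\end{proof}

These inequalities exhaust the information in the data.

\begin{theorem}\label{thsharp}
The identified set equals $\cS(0)$.
\end{theorem}

\subsection{One group of compliers}

With a binary instrument and no covariate $X$ there is a single group, and the bounds have a closed form. We drop the index $g$ and put $A_1^{-1}(p)=\infty$ for $p\ge A_1(\infty)$.

\begin{theorem}\label{thone}
Suppose that there is one group and that $A_0,A_1,B_0,B_1$ are strictly increasing. Let $m=H_1^{-1}\circ H_0$ and $D=A_0-A_1\circ m$. Every pair in the identified set satisfies
$$
A_1^{-1}\Big(A_0(t)-\max_{s\le t}D(s)\Big)\le\alpha(t)\le A_1^{-1}\Big(A_0(t)-\min_{s\le t}D(s)\Big),\qquad t\ge0 .
$$
If either bound is finite at $t$, a single pair in the identified set attains it on all of $[0,t]$. If the upper bound is infinite, $\alpha(t)$ is unbounded over the identified set.
\end{theorem}

The function $D$ is the difference between the arms in the probability of an observed event, at matched quantiles of the follow-up time. The bounds are of first order in this difference. Intersecting them over several groups does not use the fact that the groups share the map $\beta$. The next section shows that this fact changes the order of magnitude.

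\section{Width of the identified set}\label{secwidth}

Fix a time $t$ and constants $c,L>0$ and $\rho\in(0,t)$. The following conditions on two groups $g$ and $h$ involve only identified functions.
\begin{enumerate}[label=(A\arabic*),resume=ass]
\item\label{A4} On $[t-\rho,t+\rho]$, the functions $A_0^g$ and $B_0^g$ have $L$-Lipschitz derivatives $a_g$ and $b_g$ with values in $[c,L]$. The differences $A_1^g-A_0^g$ and $B_1^g-B_0^g$ are $\delta$-Lipschitz on this interval and bounded in absolute value by $\delta$ on $[0,t+\rho]$. The same holds for $h$.
\item\label{A5} $|a_g(t)b_h(t)-a_h(t)b_g(t)|\ge c$.
\end{enumerate}
The ratio $b_g(t)/a_g(t)$ is the odds that an untreated spell in group $g$ that ends at $t$ is censored. Assumption \ref{A5} asks that these odds differ between the groups. Two groups with the same value of $X$ have equal odds if compliance is independent of the potential outcomes given $X$. For such groups, \ref{A5} is a testable departure from that form of exogeneity.

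Write $F_{xw}(t)=\PP(Y\le t\mid X=x,W=w)$. For $g=(x,w)$, equation \eqref{ident} gives
$$
E_g:=H_0^g(t)-H_1^g(t)=F_{x,w-1}(t)-F_{xw}(t),
$$
which is an intention-to-treat contrast for the follow-up time. Let $(\theta_T,\theta_C)$ solve
\begin{equation}\label{system}
a_g(t)\theta_T+b_g(t)\theta_C=E_g,\qquad a_h(t)\theta_T+b_h(t)\theta_C=E_h .
\end{equation}
In particular,
\begin{equation}\label{theta}
\theta_T=\frac{b_h(t)E_g-b_g(t)E_h}{a_g(t)b_h(t)-a_h(t)b_g(t)} .
\end{equation}

\subsection{Second-order identification}

We can now state the main result.

\begin{theorem}\label{thmain}
There are constants $K,\epsilon_0>0$, depending only on $c,L$ and $\rho$, with the following property. If Assumptions \ref{A4} and \ref{A5} hold and $\delta+\kappa\le\epsilon_0$, then every $(\alpha,\beta)\in\cS(\kappa)$ satisfies
$$
|\alpha(t)-t-\theta_T|+|\beta(t)-t-\theta_C|\le K(\delta^2+\kappa).
$$
In particular, the identified set for $\alpha(t)$ has diameter at most $2K\delta^2$.
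\end{theorem}

The theorem covers every structure that generates the data. The maps need not be differentiable and are not assumed to be near the identity. The distribution of $(T_0,C_0)$ may be singular, may concentrate on the diagonal, and may have a different copula in each group.

The idea of the proof is as follows. To first order, \eqref{I} says that $a_g\{\alpha(s)-s\}+b_g\{\beta(s)-s\}$ is at most $E_g$. Condition \eqref{II} gives the reverse inequality, but with the effect on $C$ evaluated at $\gamma(s)$. Since $\beta$ is not smooth, the two cannot be combined into an equation. We therefore follow the orbit of $t$ under $\gamma$, using \eqref{I} for one group and \eqref{II} for the other. Each step multiplies a deviation from $\theta_T$ by at least the odds ratio between the groups. A deviation much larger than $\delta^2$ would grow until it contradicted the first-order bound implied by \eqref{III}.

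The requirement that $\delta$ be small does not force the treatment effect to be small. Let $m$ be any increasing homeomorphism of $[0,\infty)$. Replacing $(A_1^g,B_1^g)$ by $(A_1^g\circ m,B_1^g\circ m)$ in all groups replaces each $(\alpha,\beta)\in\cS(\kappa)$ by $(m^{-1}\circ\alpha,m^{-1}\circ\beta)$. Theorem~\ref{thmain} may thus be applied to $m^{-1}(\alpha(t))$, with $\delta$ computed after aligning the arms by $m$. For instance, the simulation design of \citet{CFV} has $\alpha(s)=e^{-1}s$ and $\beta(s)=e^{-0.8}s$ for both values of $X$. After alignment, only the ratio $e^{-0.2}$ matters.

In the accelerated failure time model, two times can take the place of two groups. This gives a rate for the model considered by \citet{HLM}.

\begin{corollary}\label{coraft}
Suppose that one group satisfies \ref{A4} at two times $t$ and $t'$, that $|a(t)b(t')-a(t')b(t)|\ge c$, and that $\delta+\kappa\le\epsilon_0$. Then the set of $(\lambda_T,\lambda_C)$ for which $\alpha(s)=\lambda_Ts$ and $\beta(s)=\lambda_Cs$ form a pair in $\cS(\kappa)$ has diameter $O(\delta^2+\kappa)$.
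\end{corollary}

\subsection{Exact width}

To show that Theorem~\ref{thmain} cannot be improved, we let the data come from a smooth structure whose effects are indexed by $\delta\downarrow0$. The competing structures remain unrestricted.
\begin{enumerate}[label=(A\arabic*),resume=ass]
\item\label{A6} The distribution of $(T_0,C_0,Z_1,\dots,Z_{d_w},X,W)$ does not depend on $\delta$. In each group, the measure $\PP((T_0,C_0)\in\cdot\,,Z_{w-1}<Z_w\mid X=x)$ has a positive, continuous and bounded density $f_g$ on $(0,\infty)^2$. The derivatives $a_g,b_g$ of $A_0^g,B_0^g$ are Lipschitz on bounded sets. The true maps are
$$
\alpha_\delta(s)=s+\delta u(s),\qquad\beta_\delta(s)=s+\delta v(s),
$$
where $u$ and $v$ have bounded continuous derivatives, $u(0)=v(0)=0$ and $u(t)\ne v(t)$.
\end{enumerate}
Let $\mathcal A_\delta$ be the resulting identified set for $\alpha(t)$.

\begin{theorem}\label{thexact}
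Let Assumption \ref{A6} hold.
\begin{itemize}
\item[(i)] If $a_g(t)/b_g(t)$ is not the same in all groups, then $\delta^{-2}\{\mathcal A_\delta-\alpha_\delta(t)\}$ converges in Hausdorff distance to $[-\omega,\omega]$, where
$$
\omega=\frac{\{u(t)-v(t)\}^2}{2}\,\min_{g,h}\frac{f_g(t,t)b_h(t)+f_h(t,t)b_g(t)}{|a_g(t)b_h(t)-a_h(t)b_g(t)|}>0 .
$$
The minimum is over the pairs with a nonzero denominator.
\item[(ii)] If the functions $a_g/b_g$ of all groups coincide near $t$, then for small $\delta$ the set $\mathcal A_\delta$ has diameter $O(\delta)$ and contains $[\alpha_\delta(t)-c'\delta,\alpha_\delta(t)+c'\delta]$ for a constant $c'>0$.
\end{itemize}
Both statements remain true if structures with ties are excluded.
\end{theorem}

By part (i), no finite number of groups gives point identification in these designs, and the truth is asymptotically at the midpoint of the sharp bounds. Part (ii) shows that a condition like \ref{A5} is needed for the quadratic rate.

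\section{Estimation and inference}\label{secinf}

Suppose that we have $n$ independent observations, of which $n_{xw}$ fall in cell $(x,w)$. Let $\widehat A_z^g$ and $\widehat B_z^g$ be the sample versions of \eqref{ident}, and let $\widehat\cS(\kappa)$ be defined by \eqref{I}--\eqref{III} with these estimators. For a level $\eta\in(0,1/3)$, put
$$
\kappa_n=8\left\{\frac{\log(8d_xd_w/\eta)}{2\min_{x,w}n_{xw}}\right\}^{1/2},
$$
with $\kappa_n=\infty$ if a cell is empty. The set $\widehat\cS(\kappa_n)$ does not require knowledge of $\delta$, $c$, $L$ or $\rho$.

For a point estimator, let
$$
\widehat a_g=n^{1/4}\{\widehat A_0^g(t+n^{-1/4})-\widehat A_0^g(t)\},
$$
and define $\widehat b_g,\widehat a_h,\widehat b_h$ in the same way. Substituting these and the empirical distribution functions $\widehat F_{xw}$ in \eqref{theta} gives an expression of the form $\widehat\theta_T=\sum_{x,w}\widehat c_{xw}\widehat F_{xw}(t)$. Let
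$$
\widehat\alpha(t)=t+\widehat\theta_T,\qquad
\widehat\sigma^2=\sum_{x,w}\widehat c_{xw}^{\,2}\,\frac{\widehat F_{xw}(t)\{1-\widehat F_{xw}(t)\}}{n_{xw}} .
$$

\begin{theorem}\label{thinf}
\leavevmode
\begin{itemize}
\item[(i)] For every $n$, with probability at least $1-\eta$,
$$
\cS(0)\subseteq\widehat\cS(\kappa_n)\subseteq\cS(2\kappa_n).
$$
On this event, if \ref{A4} and \ref{A5} hold and $\delta+2\kappa_n\le\epsilon_0$, the values of $\alpha(t)$ over $\widehat\cS(\kappa_n)$ lie in an interval of length $2K(\delta^2+2\kappa_n)$.
\item[(ii)] Consider a sequence of structures that satisfy \ref{A4} and \ref{A5} with fixed $c,L,\rho$ and with $\delta=\delta_n\to0$, and whose cell probabilities are bounded away from zero. Then $\widehat\alpha(t)-\alpha(t)=O_p(\delta_n^2+n^{-1/2})$. If $\delta_n=o(n^{-1/4})$, then
$$
\{\widehat\alpha(t)-\alpha(t)\}/\widehat\sigma\xrightarrow{d}N(0,1).
$$
\item[(iii)] In the setting of Theorem~\ref{thexact}(i), there is $c'>0$ such that the following holds for all $n$ and all small $\delta$. Any confidence interval for $\alpha(t)$ with coverage at least $1-\eta$ under \ref{A1}--\ref{A3} has length at least $c'(\delta^2+n^{-1/2})$ with probability at least $1-3\eta$. In the setting of Theorem~\ref{thexact}(ii), the same holds with $\delta$ in place of $\delta^2$.
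\end{itemize}
\end{theorem}

With one group, intervals of length $O(n^{-1/2})$ therefore require $\delta=O(n^{-1/2})$. With two groups whose odds differ, they exist exactly when $\delta=O(n^{-1/4})$. Part (ii) also gives a test of the hypothesis $\alpha(t)=t$ that allows the treatment to affect a dependent censoring time, and that has power against $n^{-1/2}$-alternatives.

\section{An example}\label{secex}

Take two groups in which $T_0$ and $C_0$ are independent and exponential, although the researcher does not know this. Let $T_0$ have rate $1$ in the first group and rate $2$ in the second, and let $C_0$ have rate $1/2$ in both. Suppose that $\alpha(s)=1.2s$ and $\beta(s)=s$. The effect at $t=1/2$ is then $0.1$.

Peterson's inequalities $A_z^g\le\PP(T_z\le\cdot\,,Z_{w-1}<Z_w\mid X=x)\le H_z^g$, applied in both arms and both groups, bound this effect by $[-0.110,0.711]$. Theorem~\ref{thone}, applied to each group and intersected, gives $[0.077,0.121]$. In Theorem~\ref{thexact}, the ratios $a_g/b_g$ are $2$ and $4$, and the ratios $f_g(t,t)/b_g(t)$ are $1$ and $2$. Hence
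$$
\omega\delta^2=\frac{0.1^2}{2}\cdot\frac{1+2}{4-2}=0.0075,
$$
and the leading-order approximation to the sharp bounds is $[0.0925,0.1075]$.

\section{Conclusion and future research}\label{secconc}

Unrestricted dependent censoring prevents point identification of the effect of a binary treatment. Under rank invariance, however, the remaining ambiguity is of second order once two groups differ in their censoring odds. When the effects on $T$ and $C$ differ moderately, this ambiguity can be smaller than the sampling error, and there is then no need to choose a copula.

The results have limits. They concern the map $\alpha$ and do not identify the marginal survival function of $T$. They use rank invariance for $C$ as well as for $T$, and monotone compliance. These assumptions are refutable, since $\cS(0)$ can be empty. When $\delta$ is large, Theorems~\ref{thsharp} and \ref{thone} and the coverage statement of Theorem~\ref{thinf} still apply, but the bounds need not be narrow. The constant in $\kappa_n$ is conservative, and we have not studied the computation of $\widehat\cS(\kappa_n)$ or the finite-sample behavior of $\widehat\alpha(t)$. Extensions to more than two competing risks and to designs with defiers remain open.

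\clearpage
\appendix
\section*{Appendix}

We omit the group index when only one group is involved. The letter $M$ denotes a constant that depends only on $c,L,\rho$ and may change from line to line. For a pair $(\alpha,\beta)$, let $t_k=\gamma^k(t)$, $k\in\mathbb Z$, be the orbit of $t$, so that
$$
\alpha(t_k)=\beta(t_{k+1}).
$$
We use two symmetries. The definition of $\cS(\kappa)$ is unchanged when $(A_z,\alpha)$ and $(B_z,\beta)$ are interchanged. The definition of $\cS(0)$ is unchanged when the two arms are interchanged and the maps are inverted, which turns $(R,Q)$ into $(-R\circ\alpha^{-1},-Q\circ\beta^{-1})$.

\section{Technical lemmas}

\begin{lemma}\label{lemfirst}
Suppose that one group satisfies \ref{A4} and that $\epsilon:=2(\delta+\kappa)/c\le\rho/8$. Every $(\alpha,\beta)\in\cS(\kappa)$ satisfies
$$
|\alpha(s)-s|\le\epsilon,\qquad|\beta(s)-s|\le\epsilon\qquad\text{for }|s-t|\le3\rho/4 .
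$$
Moreover, $|t_k-t|\le2\epsilon|k|$ whenever $2\epsilon|k|\le\rho/2$.
\end{lemma}
\begin{proof}
By symmetry, assume that $\alpha(s)\ge\beta(s)$. Let $l$ be the largest point of $[0,s]$ with $\alpha(l)=\beta(l)$. Condition \eqref{I} at $l$ and condition \eqref{II} at $\alpha(l)$ give $|R(l)-Q(l)|\le\kappa$. If $\alpha(l)\le l$, then $R(l)\ge A_0(l)-A_1(l)\ge-\delta$. Otherwise $Q(l)\ge B_1(l)-B_0(l)\ge-\delta$. In both cases $R(l)$ and $Q(l)$ are at least $-\delta-\kappa$. By \eqref{III}, $R(s)$ and $Q(s)$ are at least $-\delta-2\kappa$.

For any $\epsilon'\in(\epsilon,\rho/4]$ it follows that
\begin{align*}
A_1(s+\epsilon')&\ge A_0(s)+c\epsilon'-\delta>A_0(s)+\delta+2\kappa\ge A_1(\alpha(s)),\\
B_1(s-\epsilon')&\le B_0(s)-c\epsilon'+\delta<B_0(s)-\delta-2\kappa\le B_1(\beta(s)).
\end{align*}
Hence $s-\epsilon\le\beta(s)\le\alpha(s)\le s+\epsilon$, which is the first claim.

For $|s-t|\le\rho/2$, the first claim gives $\beta(s-2\epsilon)\le\alpha(s)\le\beta(s+2\epsilon)$. Thus $|\gamma(s)-s|\le2\epsilon$, and the same holds for $\gamma^{-1}$. The second claim follows by induction on $|k|$.
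\end{proof}

\begin{lemma}\label{lemlin}
In the setting of Lemma~\ref{lemfirst}, let $\epsilon>0$ and $N=\lfloor\rho/(4\epsilon)\rfloor-1$. For $|k|\le N$,
\begin{align*}
a(t)\{\alpha(t_k)-t_k\}+b(t)\{\beta(t_k)-t_k\}&\le E+\kappa+M\epsilon^2(|k|+1)^2,\\
a(t)\{\alpha(t_k)-t_k\}+b(t)\{\beta(t_{k+1})-t_{k+1}\}&\ge E-\kappa-M\epsilon^2(|k|+1)^2 .
\end{align*}
\end{lemma}
\begin{proof}
By \ref{A4}, for $z\in\{0,1\}$ and $|s-t|\le\rho$,
$$
|A_z(s)-A_z(t)-a(t)(s-t)|\le L(s-t)^2/2+\delta|s-t|,
$$
and the same holds for $B_z$ with $b(t)$. By Lemma~\ref{lemfirst}, the points $t_k$, $t_{k+1}$, $\alpha(t_k)$ and $\beta(t_k)$ lie within $2\epsilon(|k|+1)\le\rho/2$ of $t$. Since $\delta\le c\epsilon/2$, the remainder at each of them is at most $M\epsilon^2(|k|+1)^2$. Inserting the expansions in \eqref{I} at $s=t_k$ gives the first inequality. At $s=\alpha(t_k)=\beta(t_{k+1})$, condition \eqref{II} reads
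$$
A_0(t_k)+B_0(t_{k+1})\le A_1(\alpha(t_k))+B_1(\beta(t_{k+1}))+\kappa .
$$
Inserting the expansions here gives the second.
\end{proof}

\begin{lemma}\label{lemorbit}
Let $0<r_1<r_2$ and $q=r_1/r_2$. Suppose that real numbers $\xi_k,\zeta_k$ and $e_i(j)\ge0$ satisfy
$$
r_i\xi_k+\zeta_k\le e_i(|k|),\qquad r_i\xi_k+\zeta_{k+1}\ge-e_i(|k|)
$$
for $i=1,2$ and $|k|\le N$. Then
$$
|\xi_0|\le q^N\max\{|\xi_N|,|\xi_{-N}|\}+\frac1{r_2}\sum_{j=0}^{N-1}q^j\{e_1(j+1)+e_2(j)\}.
$$
\end{lemma}
\begin{proof}
For $0\le j<N$, we have
\begin{align*}
r_2\xi_{-j}&\le e_2(j)-\zeta_{-j}\le r_1\xi_{-j-1}+e_1(j+1)+e_2(j),\\
r_2\xi_j&\ge-e_2(j)-\zeta_{j+1}\ge r_1\xi_{j+1}-e_1(j+1)-e_2(j).
\end{align*}
Iterating the first line bounds $\xi_0$ from above, and iterating the second bounds it from below.
\end{proof}

The last two lemmas concern Assumption \ref{A6}. Let $J\subset(0,\infty)$ be a compact interval that has $t$ in its interior and on which $u-v$ does not vanish. Put
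$$
\ell_g(s)=\tfrac12f_g(s,s)\{u(s)-v(s)\}^2,
$$
and denote the slacks in \eqref{I} and \eqref{II} by
$$
\Lambda_0=H_0-A_1\circ\alpha-B_1\circ\beta,\qquad\Lambda_1=H_1-A_0\circ\alpha^{-1}-B_0\circ\beta^{-1}.
$$
An asterisk marks quantities evaluated at the true pair $(\alpha_\delta,\beta_\delta)$.

\begin{lemma}\label{lemlocal}
Under \ref{A6}, the following hold as $\delta\to0$, uniformly for $s$ in a neighborhood of $J$.
\begin{itemize}
\item[(i)] The derivatives of $R^*$ and $Q^*$ equal $\delta f(s,s)\{u(s)-v(s)\}+o(\delta)$.
\item[(ii)] Both $\Lambda_0^*(s)$ and $\Lambda_1^*(s)$ equal $\ell(s)\delta^2+o(\delta^2)$.
\item[(iii)] Assumption \ref{A4} holds at $s$ with fixed constants and with $O(\delta)$ in place of $\delta$.
\item[(iv)] If $|s'-s|\le\tau\delta$ with $\tau\le1$, then $A_1'(s')-A_1'(s)$ and $B_1'(s')-B_1'(s)$ are $O(\tau\delta)+o(\delta)$.
\end{itemize}
\end{lemma}
\begin{proof}
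Write $\gamma$ for $\beta_\delta^{-1}\circ\alpha_\delta$. On bounded sets, $\gamma(s)=s+\delta\{u(s)-v(s)\}+O(\delta^2)$ and $\gamma'=1+O(\delta)$. By \eqref{RQ},
$$
(R^*)'(s)=\int_s^{\gamma(s)}f(s,y)\,dy,\qquad(Q^*)'(s)=\int_{\gamma^{-1}(s)}^sf(y,s)\,dy .
$$
This proves (i), and shows that both derivatives are $O(\delta)$ on bounded sets.

Again by \eqref{RQ}, $\Lambda_0^*(s)=R^*(s)-Q^*(s)$ is the integral of $f$ over the triangle with vertices $(\gamma^{-1}(s),s)$, $(s,s)$ and $(s,\gamma(s))$, one side of which follows the graph of $\gamma$. Likewise, $\Lambda_1^*(\alpha_\delta(s))=Q^*(\gamma(s))-R^*(s)$ is its integral over the triangle with vertices $(s,s)$, $(s,\gamma(s))$ and $(\gamma(s),\gamma(s))$. Both areas equal $\delta^2\{u(s)-v(s)\}^2/2+O(\delta^3)$, and (ii) follows by continuity.

Finally, $A_1\circ\alpha_\delta=A_0-R^*$, so that
$$
A_1'\circ\alpha_\delta=\frac{a-(R^*)'}{1+\delta u'} .
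$$
Since $a$ is Lipschitz, $A_1-A_0$ and $A_1'-a$ are $O(\delta)$ on bounded sets. Also $a>0$ on $(0,\infty)$, because $f$ is positive and continuous. The same reasoning applies to $B_1\circ\beta_\delta=B_0+Q^*$, which gives (iii). Part (iv) follows from the last display and its analogue for $B_1$, using (i) and the continuity of $f$, $u'$ and $v'$.
\end{proof}

\begin{lemma}\label{lempert}
Assume \ref{A6}. Fix $\nu\in(0,1)$ and a compact interval $J'$ in the interior of $J$. There is $\tau>0$ such that the following holds for all small $\delta$. Let $\xi$ and $\zeta$ be functions that vanish outside $J'$, are bounded by $\tau\delta$ and are $\tau\delta$-Lipschitz. If
$$
|a_g\xi+b_g\zeta|\le\nu\ell_g\delta^2\quad\text{on $J$ for every }g,
$$
then $(\alpha,\beta)=(\alpha_\delta+\xi,\beta_\delta+\zeta)$ belongs to $\cS(0)$. Moreover, both inequalities in \eqref{sandwich} are strict on $\{\alpha\ne\beta\}$, and the measures $dR^g$ and $dQ^g$ vanish on $\{\alpha=\beta\}$.
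\end{lemma}
\begin{proof}
For small $\tau$ and $\delta$, the maps $\alpha$ and $\beta$ are increasing homeomorphisms, and $\alpha-\beta$ has the same sign as $\alpha_\delta-\beta_\delta$ everywhere. Outside $J$, the functions $\Lambda_0,\Lambda_1,R,Q$ agree with those of the true pair. They therefore have all the stated properties there, by Proposition~\ref{propnec} and the integral formulas in the proof of Lemma~\ref{lemlocal}.

For $s\in J$, Lemma~\ref{lemlocal}(iii) gives
$$
A_1(\alpha(s))-A_1(\alpha_\delta(s))=a(s)\xi(s)+O(\tau\delta^2).
$$
The point $y=\alpha^{-1}(s)$ satisfies $\alpha_\delta(y)=s-\xi(y)$ and $y-s=O(\delta)$. Hence
$$
\alpha^{-1}(s)-\alpha_\delta^{-1}(s)=-\xi(s)+O(\tau\delta^2).
$$
The same expansions hold for $\beta$. With Lemma~\ref{lemlocal}(ii), we obtain on $J$
\begin{align*}
\Lambda_0&=\ell\delta^2-(a\xi+b\zeta)+O(\tau\delta^2)+o(\delta^2),\\
\Lambda_1&=\ell\delta^2+(a\xi+b\zeta)+O(\tau\delta^2)+o(\delta^2).
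\end{align*}
Both are positive for small $\tau$ and $\delta$, because $\ell$ is bounded away from zero on $J$. By Lemma~\ref{lemlocal}(iv),
$$
R'-(R^*)'=(A_1'\circ\alpha_\delta)\alpha_\delta'-(A_1'\circ\alpha)\alpha'=O(\tau\delta)+o(\delta)
$$
almost everywhere on $J$, and similarly for $Q$. By Lemma~\ref{lemlocal}(i), the Lipschitz functions $R$ and $Q$ thus have derivatives with the sign of $u-v$ on $J$. This gives \eqref{III}.
\end{proof}

\section{Main proofs}

\subsection{Proof of Theorem \ref{thsharp}}

By Proposition~\ref{propnec}, it remains to construct a structure for a given $(\alpha,\beta)\in\cS(0)$. Fix a group. We need a measure for $(T_0,C_0,\Delta_0,\Delta_1)$ under which
\begin{itemize}
\item $T_0$ has measure $dA_0$ on $\{\Delta_0=1\}$ and $d(A_1\circ\alpha)$ on $\{\Delta_1=1\}$;
\item $C_0$ has measure $dB_0$ on $\{\Delta_0=0\}$ and $d(B_1\circ\beta)$ on $\{\Delta_1=0\}$.
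\end{itemize}
For $(\Delta_0,\Delta_1)=(1,1)$, give $T_0$ the minimum of the first two measures and set $C_0=1+\max\{T_0,\gamma(T_0)\}$. For $(0,0)$, give $C_0$ the minimum of the last two measures and set $T_0=1+\max\{C_0,\gamma^{-1}(C_0)\}$. For $(1,0)$, we must couple the positive parts of $dR$ and $dQ$ so that $T_0\le C_0\le\gamma(T_0)$. For $(0,1)$, we must couple their negative parts so that $\gamma(T_0)\le C_0\le T_0$.

Let $\mathcal F=\{\alpha=\beta\}$, a closed set containing $0$. By \eqref{sandwich}, $R=Q$ on $\mathcal F$. Also $R(\infty)=Q(\infty)$, because $H_0(\infty)=H_1(\infty)$. Let $(l,r)$ be a component of the complement of $\mathcal F$. The map $\gamma$ sends it onto itself.

Suppose that $\alpha>\beta$ on $(l,r)$. Then $R$ and $Q$ are nondecreasing there and agree at both ends. Give $V$ Lebesgue measure on $(R(l),R(r))$, and let $T_0$ and $C_0$ be the first points of $(l,r)$ at which $R$ and $Q$, respectively, reach $V$. From $R(C_0)\ge Q(C_0)=V$ we get $T_0\le C_0$. From $Q(\gamma(T_0))\ge R(T_0)=V$ we get $C_0\le\gamma(T_0)$.

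If $\alpha<\beta$ on $(l,r)$, use $-R$ and $-Q$ in the same way. Then $-Q(T_0)\ge-R(T_0)=V$ gives $C_0\le T_0$, and $-R(\gamma^{-1}(C_0))\ge-Q(C_0)=V$ gives $\gamma(T_0)\le C_0$.

The signed measure $d(R-Q)$ has no atoms. It gives mass zero to each component, and to $[0,s]$ for each $s\in\mathcal F$. It therefore gives mass zero to $\mathcal F\cap[0,s]$ for every $s$, so $dR=dQ$ on $\mathcal F$. There we set $T_0=C_0$. This is a tie in both arms, which we record as $(1,0)$ on the positive part of $dR$ and as $(0,1)$ on its negative part. The construction for the group is complete.

The remaining subjects are always treated or never treated, so they are seen in one arm only. Keep their distribution of $(Y,\Delta)$ in that arm, set the unobserved time to $Y+1$, and define the other arm by \ref{A1}. If this creates ties in the other arm, any larger value may replace $Y+1$. Keep the distribution of $(X,W,Z_1,\dots,Z_{d_w})$, and let $W$ be independent of the potential variables given $X$. In each cell, the distribution of $(Y,\Delta,Z)$ is the sum of the contributions of the groups and of the remaining subjects. All of these are unchanged, so the structure generates the data. \qed

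\subsection{Proof of Theorem \ref{thone}}

We first show that an increasing homeomorphism $\alpha$ belongs to a pair in $\cS(0)$ if and only if
\begin{equation}\label{chase}
\begin{gathered}
R\text{ is nondecreasing on each component of }\{\alpha>m\}\\
\text{and nonincreasing on each component of }\{\alpha<m\}.
\end{gathered}
\end{equation}
Let $(\alpha,\beta)\in\cS(0)$. If $\alpha(s)>m(s)$, then \eqref{I} forces $\beta(s)<m(s)<\alpha(s)$. If $\alpha(s)<m(s)$, then \eqref{II} gives $A_0(s)+B_0(\gamma(s))\le H_1(\alpha(s))<H_0(s)$, so that $\alpha(s)<\beta(s)$. Hence \eqref{III} implies \eqref{chase}.

Conversely, assume \eqref{chase}, and put $\beta=m$ on $\{\alpha=m\}$. On a component $(l,r)$ of $\{\alpha>m\}$, the function $B_0+R$ is continuous and strictly increasing. It lies below $B_0+D=B_1\circ m$ and has the same limits at $l$ and $r$. So $\beta=B_1^{-1}\circ(B_0+R)$ maps $(l,r)$ increasingly onto $(m(l),m(r))$, and $\beta<m<\alpha$ there. On this component $Q=R$ is nondecreasing, so \eqref{sandwich} and \eqref{III} hold. Components of $\{\alpha<m\}$ are treated by interchanging the arms. The resulting pair is in $\cS(0)$.

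We turn to the bounds. If $\alpha(t)\le m(t)$, then $R(t)\ge D(t)$. Otherwise, let $l$ be the left end of the component of $\{\alpha>m\}$ that contains $t$. Then $R(t)\ge R(l)=D(l)$. Hence $R(t)\ge\min_{s\le t}D(s)$, and similarly $R(t)\le\max_{s\le t}D(s)$. These are the stated inequalities.

For attainment, let $G_+(s)$ and $G_-(s)$ be the maximum and the minimum over $y\le s$ of
$$
A_0(s)-D(y)=A_0(s)-A_0(y)+A_1(m(y)).
$$
Both functions are continuous, vanish at zero and satisfy $G_-\le A_1\circ m\le G_+$. Clearly $G_+$ is strictly increasing. So is $G_-$. Indeed, let $s<s'$ and let $y$ attain the minimum for $s'$. If $y\le s$, then $G_-(s')>A_0(s)-D(y)\ge G_-(s)$. If $y>s$, then $G_-(s')\ge A_1(m(y))>A_1(m(s))\ge G_-(s)$. Moreover, $A_0-G_\pm$ is locally constant wherever $G_\pm\ne A_1\circ m$.

Define $\alpha$ by $A_1\circ\alpha=G_\pm$ on $[0,t]$. For $s>t$, continue with, respectively,
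\begin{align*}
A_1(\alpha(s))&=\max\big[A_1(m(s)),\ G_+(t)+\nu\{A_0(s)-A_0(t)\}\big],\\
A_1(\alpha(s))&=\min\big[A_1(m(s)),\ G_-(t)+A_0(s)-A_0(t)+s-t\big].
\end{align*}
In the first line we assume $G_+(t)<A_1(\infty)$ and choose $\nu\in(0,1)$ with $G_+(t)+\nu<A_1(\infty)$. In both cases $\alpha$ is an increasing homeomorphism that satisfies \eqref{chase}. If $G_+(t)\ge A_1(\infty)$, apply the first construction at times increasing to the point where $G_+$ reaches $A_1(\infty)$. Then $\alpha(t)\to\infty$. \qed

\subsection{Proof of Theorem \ref{thmain} and Corollary \ref{coraft}}

Take $\epsilon_0=\min\{1,c\rho/16\}$, so that $\epsilon\le\rho/8$ in Lemma~\ref{lemfirst}. If $\epsilon=0$, that lemma gives $\alpha(t)=\beta(t)=t$, while $\theta_T=\theta_C=0$. Assume from now on that $\epsilon>0$.

Label the two groups so that $r_i=a_i(t)/b_i(t)$ satisfies $r_1<r_2$. Then $r_2\ge c/L$, and \ref{A5} gives $q=r_1/r_2\le1-c/L^2$. Put
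$$
\xi_k=\alpha(t_k)-t_k-\theta_T,\qquad\zeta_k=\beta(t_k)-t_k-\theta_C .
$$
Subtract \eqref{system} from the inequalities of Lemma~\ref{lemlin} and divide by $b_i(t)$. This yields the hypotheses of Lemma~\ref{lemorbit} with $e_i(j)=M\{\kappa+\epsilon^2(j+1)^2\}$ and $N=\lfloor\rho/(4\epsilon)\rfloor-1$. Since $|\theta_T|\le M\delta$, Lemma~\ref{lemfirst} gives $|\xi_{\pm N}|\le M\epsilon$. Also $q^N\le M\epsilon$. Therefore
$$
|\xi_0|\le M\epsilon^2+M\sum_{j\ge0}q^j\{\kappa+\epsilon^2(j+2)^2\}\le M(\delta^2+\kappa).
$$
The bound for $\beta(t)$ follows by interchanging $(A_z,\alpha)$ and $(B_z,\beta)$. This proves the theorem.

In the corollary, Lemma~\ref{lemfirst} gives $|\lambda_T-1|,|\lambda_C-1|\le\epsilon/\rho$ and $|t_1-t|\le2\epsilon$. Hence $\beta(t_1)-t_1=\beta(t)-t+O(\epsilon^2)$. Lemma~\ref{lemlin} with $k=0$ then shows that
$$
a(t)(\lambda_T-1)+b(t)(\lambda_C-1)=\{H_0(t)-H_1(t)\}/t+O(\delta^2+\kappa).
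$$
The same holds at $t'$, and the determinant of these two equations is at least $c$ in absolute value. \qed

\subsection{Proof of Theorem \ref{thexact}}

We begin with the outer bound in (i). Let groups $1$ and $2$ attain the minimum in $\omega$, with $r_1<r_2$, where $r_g=a_g(t)/b_g(t)$. Put $e_g=\ell_g(t)/b_g(t)$, so that $\omega=(e_1+e_2)/(r_2-r_1)$. By Lemma~\ref{lemlocal}(iii), Theorem~\ref{thmain} applies with common constants at all points near $t$. The true pair lies in $\cS(0)$. Hence $\alpha-\alpha_\delta$ and $\beta-\beta_\delta$ are $O(\delta^2)$ near $t$. This estimate and those below are uniform over $(\alpha,\beta)\in\cS(0)$.

Fix $N$. For $|k|\le N+1$ we have $t_k=t+O(\delta)$, and we put
$$
\xi_k=\delta^{-2}(\alpha-\alpha_\delta)(t_k),\qquad\zeta_k=\delta^{-2}(\beta-\beta_\delta)(t_k).
$$
For small $\delta$, these numbers are bounded by a constant that does not depend on $N$. With $s_k=\alpha(t_k)=\beta(t_{k+1})$,
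$$
\alpha_\delta^{-1}(s_k)=t_k+\delta^2\xi_k+O(\delta^3),\qquad\beta_\delta^{-1}(s_k)=t_{k+1}+\delta^2\zeta_{k+1}+O(\delta^3).
$$
Compare the slacks of $(\alpha,\beta)$ with those of the true pair. By Lemma~\ref{lemlocal}, in each group,
\begin{align*}
0\le\delta^{-2}\Lambda_0(t_k)&=\ell(t)-a(t)\xi_k-b(t)\zeta_k+o(1),\\
0\le\delta^{-2}\Lambda_1(s_k)&=\ell(t)+a(t)\xi_k+b(t)\zeta_{k+1}+o(1).
\end{align*}
Lemma~\ref{lemorbit} gives
$$
|\xi_0|\le O(q^N)+\frac{e_1+e_2}{r_2(1-q)}+o(1)=O(q^N)+\omega+o(1).
$$
Letting $\delta\to0$ and then $N\to\infty$ proves the outer bound.

For the inner bound, take $0<\omega'<\omega$. For each group consider the open interval with center $-r_g\omega'$ and radius $e_g$. Any two of these intersect, because $|r_g-r_h|\omega'<e_g+e_h$. Finitely many pairwise intersecting intervals have a common point $y$, so $|a_g(t)\omega'+b_g(t)y|<\ell_g(t)$ for all $g$. By continuity, there are $\nu<1$ and an interval $J'$ around $t$ on which $|a_g\omega'+b_gy|\le\nu\ell_g$ for all $g$. Let $\chi$ be smooth and supported in $J'$, with $0\le\chi\le1$ and $\chi(t)=1$. For small $\delta$ and all $p\in[-1,1]$, Lemma~\ref{lempert} applies to
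$$
\xi=p\delta^2\omega'\chi,\qquad\zeta=p\delta^2y\chi .
$$
By Theorem~\ref{thsharp}, $\mathcal A_\delta$ contains every point within $\omega'\delta^2$ of $\alpha_\delta(t)$. This proves (i).

For (ii), the diameter is $O(\delta)$ by Lemmas~\ref{lemfirst} and \ref{lemlocal}(iii). Choose $J'$ so small that all ratios $a_g/b_g$ equal one Lipschitz function $r$ on it. Take $\xi=p\delta\chi$ and $\zeta=-r\xi$. Then $a_g\xi+b_g\zeta=0$ in every group, and Lemma~\ref{lempert} applies for all $|p|\le c'$ if $c'$ is small enough.

It remains to consider ties. In the proof of Theorem~\ref{thsharp}, a tie can only arise from mass of $dR$ on $\mathcal F$, or from equality in \eqref{sandwich} at a point $T_0\notin\mathcal F$. Lemma~\ref{lempert} excludes both. The structures used for the inner bounds therefore have no ties. \qed

\subsection{Proof of Theorem \ref{thinf}}

(i) The empirical distribution function of $k$ independent and identically distributed observations differs from the true one by more than $e$ in supremum norm with probability at most $2\exp(-2ke^2)$ \citep{Massart}. Condition on the cell memberships. In each cell and for each of the four values of $(\Delta,Z)$, apply this inequality to the variable that equals $Y$ when $(\Delta,Z)$ takes that value and $+\infty$ otherwise. With probability at least $1-\eta$, all $4d_xd_w$ errors are at most $\kappa_n/8$. By \eqref{ident}, each $\widehat A_z^g$ and $\widehat B_z^g$ then has error at most $\kappa_n/4$. Each inequality in \eqref{I}--\eqref{III} contains four such terms, which gives both inclusions. The bound on the length is Theorem~\ref{thmain}.

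\medskip
(ii) The same inequality and \ref{A4} show that $\widehat a_g-a_g(t)=O_p(n^{-1/4})$, and similarly for the other three densities. By \ref{A5}, the coefficients of $E_g$ and $E_h$ in \eqref{theta} are estimated at this rate. The estimates of $E_g$ and $E_h$ are $O_p(\delta_n+n^{-1/2})$. With $c_{xw}$ the population version of $\widehat c_{xw}$, Theorem~\ref{thmain} gives
$$
\widehat\alpha(t)-\alpha(t)=\sum_{x,w}c_{xw}\{\widehat F_{xw}(t)-F_{xw}(t)\}+O_p\big(\delta_n^2+\delta_nn^{-1/4}+n^{-3/4}\big).
$$
The rate follows, since $2\delta_nn^{-1/4}\le\delta_n^2+n^{-1/2}$. If $\delta_n=o(n^{-1/4})$, the remainder is $o_p(n^{-1/2})$.

Every cell with a nonzero coefficient contains group $g$ or group $h$. By \ref{A4}, its value $F_{xw}(t)$ is bounded away from $0$ and $1$. The coefficients are bounded. At least one cell enters only one of $E_g$ and $E_h$, and its coefficient is bounded away from zero. Given the cell memberships, the leading term is therefore a sum of independent terms of size $O(n^{-1})$ with variance of exact order $n^{-1}$, with probability tending to one. The ratio of $\widehat\sigma^2$ to this variance tends to one in probability. The Lindeberg central limit theorem completes the argument.

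\medskip
(iii) Suppose that two structures give sample distributions within total variation distance $\eta$. Under either of them, a valid interval contains both values of $\alpha(t)$ with probability at least $1-3\eta$. Theorem~\ref{thexact} supplies a structure with the same distribution of the data as the true one, whose value of $\alpha(t)$ differs by a constant times $\delta^2$ in case (i) and a constant times $\delta$ in case (ii). It remains to find a structure at distance of order $n^{-1/2}$.

Let $\pi(s)=s+pn^{-1/2}\chi(s)$, with $\chi$ as above and $p>0$ small. In every group, replace $(T_0,C_0)$ by $(\pi^{-1}(T_0),\pi^{-1}(C_0))$, and use the maps $(\alpha_\delta\circ\pi,\beta_\delta\circ\pi)$. Keep the observed distribution of the remaining subjects, as in the proof of Theorem~\ref{thsharp}. The value of $\alpha(t)$ increases by at least $pn^{-1/2}/2$. The functions $A_1^g,B_1^g$ are unchanged, while $A_0^g,B_0^g$ become $A_0^g\circ\pi,B_0^g\circ\pi$.

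Since $a_g$ and $b_g$ are positive and Lipschitz on $J'$, the likelihood ratio of one observation is $1+O(pn^{-1/2})$ uniformly. The chi-square divergence between the two sample distributions is thus at most $\{1+O(p^2/n)\}^n-1$. For small $p$, the total variation distance is at most $\eta$. Using whichever of the two alternatives is farther from $\alpha_\delta(t)$ proves the claim. \qed

\end{document}
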